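# Quadratic loss and collapse of the Hölder exponent for convex-valued quasi-variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how regularly a solution of the generalized extended nonlinear quasi-variational inequality of Thakur and Postolache can be chosen as a function of an additive load. The set-valued operator has closed bounded convex values, and the problem is contractive with coupling ratio $q<1$. Let $\alpha^*(q)$ be the supremum of the Hölder exponents, on bounded sets of loads, that can be guaranteed for all such problems in all real Hilbert spaces. We construct examples in $\ell_2$ showing that $\alpha^*(q)\le 1-10^{-7}q^2$ and $\alpha^*(q)\le 150(1-q)^{1/8}$. A complementary existence theorem gives $\alpha^*(q)>0$ and $\alpha^*(q)\ge 1-36q^2$. Thus $1-\alpha^*(q)$ has exact order $q^2$, and no positive exponent serves all $q<1$.

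**MSC:** 47J20; 47H04; 54C65; 55M20

**Keywords:** quasi-variational inequality; set-valued contraction; solution branch; Hölder continuity; Borsuk–Ulam theorem

## 1 Introduction

The projection method turns a variational inequality into a fixed point problem. When the resulting mapping is a single-valued contraction, one obtains at once existence, uniqueness and Lipschitz dependence on the data. Thakur and Postolache [1] applied the method to a quasi-variational inequality governed by a sum $A+T$, with $T$ set-valued, and obtained existence by way of Nadler's theorem [2]. Among their motivations are the equation $Tx\pm Ax=f$ and the possible failure of continuous dependence under perturbations. This suggests a question. Under their hypotheses, how regularly can a solution be chosen as a function of $f$?

The solution *set* is Lipschitz in $f$, by a lemma of Lim [3]. For convex values, the work of Ricceri [4] and Rybiński [5] provides continuous choices of fixed points, without a modulus of continuity. On the negative side, the closed bounded convex subsets of an infinite-dimensional space admit no Lipschitz selector; see Lindenstrauss [6] and Przesławski and Yost [7]. There the parameter is an arbitrary convex set, whereas ours is a vector in a Hilbert space. Approximate and pointwise Lipschitz selections were studied by Balashov and Repovš [8] and by Messerschmidt [9]. These results do not say how the contraction constant limits the regularity of a solution.

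We show that, for convex-valued $T$, the best Hölder exponent valid in all Hilbert spaces falls short of $1$ by a quantity of exact order $q^2$, where $q$ is the coupling ratio defined in Section 2. We also show that this exponent tends to $0$ as $q\to1$. The examples live in $\ell_2$, satisfy the hypotheses of [1, Theorem 3.1], and are irregular on every ball of loads.

The main tool is a forcing lemma. We design $T$ so that part of the load encodes a guess for the solutions at $2^n$ loads forming a cube. A Borsuk–Ulam argument shows that every continuous choice of solutions confirms some guess whose Walsh coefficients are mutually orthogonal. On such a configuration, $T$ can force the solution to oscillate.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, and let $CC(\mathcal H)$ be the family of its nonempty closed bounded convex subsets. Lipschitz continuity of set-valued mappings refers to the Hausdorff metric $\widehat H$. A *Euclidean space* is a finite-dimensional real Hilbert space, and balls are centred at the origin unless the context says otherwise.

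Let $A,g,h:\mathcal H\to\mathcal H$, $T:\mathcal H\to CC(\mathcal H)$ and $\rho>0$, and let each $K(x)\subset\mathcal H$ be nonempty, closed and convex. Given a *load* $f\in\mathcal H$, we seek $x\in\mathcal H$ and $w\in T(x)$ such that $g(x)\in K(x)$ and

$$\langle \rho(Ax+w-f)+g(x)-h(x),\,h(y)-g(x)\rangle\ge0\quad\text{whenever } h(y)\in K(x). \tag{2.1}$$

This is the problem of [1] with $A-f$ in place of $A$. If $A=g=h=I$, $K\equiv\mathcal H$ and $\rho=1$, it reduces to

$$f\in x+T(x). \tag{2.2}$$

**Assumption 2.1** The mapping $T$ is $\zeta$-Lipschitz with $\zeta>0$, and $\|P_{K(x)}z-P_{K(y)}z\|\le\vartheta\|x-y\|$ for all $x,y,z$. Moreover, $\theta+\rho\zeta<1$, where

$$\theta=\vartheta+\operatorname{Lip}(I-g)+\operatorname{Lip}(I-h)+\operatorname{Lip}(I-\rho A).$$

The existence proof in [1] rests on this inequality; the cocoercivity hypotheses there serve to bound the three Lipschitz constants. We call

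$$q=\frac{\rho\zeta}{1-\theta}\in(0,1)$$

the *coupling ratio*. For (2.2) we have $\theta=0$ and $q=\zeta$.

For every $\zeta<1$, problem (2.2) also satisfies condition (3.3) of [1] as stated there. Indeed, $I$ is $1$-Lipschitz and relaxed $(\phi,1)$-cocoercive for every $\phi>0$. As $\phi,\vartheta\to0$, the restriction on $\rho=1$ becomes $\zeta/(1+\zeta)<1/(1+\zeta)$, and the other restrictions hold for small positive $\phi,\vartheta$.

**Definition 2.1** A *branch* on a set of loads is a mapping $f\mapsto(x(f),w(f))$ whose values solve (2.1). For (2.2), we identify it with $x(\cdot)$. We denote by $\alpha^*(q)$ the supremum of all $\alpha\in(0,1]$ with the following property: every problem (2.1) satisfying Assumption 2.1 with ratio at most $q$, in any $\mathcal H$, has a branch on $\mathcal H$ that is $\alpha$-Hölder on bounded sets.

We need four lemmas. The first is a classical estimate; compare Moreau [10].

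**Lemma 2.1** *Let $C,C'\in CC(\mathcal H)$, $y=P_Cz$ and $y'=P_{C'}z'$. Then*

$$\|y-y'\|^2\le\|z-z'\|^2+2\bigl(d(z,C)+d(z',C')\bigr)\widehat H(C,C').$$

*Proof* Testing the projection inequality at $P_Cy'$ gives $\langle z-y,y'-y\rangle\le d(z,C)\widehat H(C,C')$. Add the symmetric inequality and use $2\langle z-z',y-y'\rangle\le\|z-z'\|^2+\|y-y'\|^2$. □

**Lemma 2.2** (Kirszbraun; see [11, Chapter 1]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

The next lemma is, apart from the constant, a special case of a theorem of Lindenstrauss [6]. See [7, 12] for better constants.

**Lemma 2.3** *Let $Z,Y$ be Euclidean spaces. Let $z_1,\dots,z_l\in Z$ be distinct, and let $C_i\in CC(Y)$ satisfy $\widehat H(C_i,C_j)\le L\|z_i-z_j\|$. Then there is a $9L$-Lipschitz mapping $F:Z\to CC(Y)$ with $F(z_i)=C_i$ and with values in $\operatorname{conv}\bigcup_iC_i$.*

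*Proof* Put $c(x)=\min_i\|x-z_i\|$. Let $F(x)$ consist of all convex combinations $y=\sum\lambda_iy_i$ with $y_i\in C_i$ and $\sum\lambda_i\|x-z_i\|\le2c(x)$. This set is nonempty, compact and convex, and $F(z_i)=C_i$.

Take such a $y$ and a point $x'\ne x$. Put $t=\|x-x'\|$ and $c'=c(x')=\|x'-z_j\|$. Then $\sum\lambda_i\|x'-z_i\|\le2c'+3t$. Hence $y'=\sum\lambda_iP_{C_j}y_i\in C_j$ satisfies $\|y-y'\|\le3L(c'+t)$. For $\nu=3t/(c'+3t)$ we have $(1-\nu)(2c'+3t)+\nu c'=2c'$. Therefore $(1-\nu)y+\nu y'$ belongs to $F(x')$, and it lies within $9Lt$ of $y$. □

Let $G=\{-1,1\}^n$, with characters $\chi_S(p)=\prod_{i\in S}p_i$ for $S\subset\{1,\dots,n\}$. This group acts freely on the product of unit spheres $E=(\mathbb S^N)^n$ by $pe=(p_1e_1,\dots,p_ne_n)$. Our last lemma combines the theorems of Brouwer and Borsuk–Ulam by a standard characteristic class argument; compare Fadell and Husseini [13] and Dold [14].

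**Lemma 2.4** *Let $\mathcal D$ be a closed ball in a finite-dimensional orthogonal representation $U$ of $G$, and let $\Psi:E\times\mathcal D\to\operatorname{int}\mathcal D$ be continuous and equivariant. Let $\Theta_1,\dots,\Theta_l$, with $l\le N$, be continuous real functions on $E\times\mathcal D$ such that*

$$\Theta_i(pe,p\sigma)=\chi_{S_i}(p)\Theta_i(e,\sigma),\qquad S_i\ne\emptyset.$$

*Then there is a point at which $\Psi(e,\sigma)=\sigma$ and all $\Theta_i$ vanish.*

*Proof* We use cohomology with coefficients in $\mathbb F_2$, as in [15]. The quotient $E/G=(\mathbb{RP}^N)^n$ has cohomology ring $\mathbb F_2[t_1,\dots,t_n]/(t_1^{N+1},\dots,t_n^{N+1})$. Let $\mathcal W$ be the sum of the line bundles associated with the characters $\chi_{S_i}$. Its top Stiefel–Whitney class is

$$\mathrm w=\prod_{i=1}^l\sum_{j\in S_i}t_j.$$

This is a nonzero polynomial of degree at most $N$, so it is a nonzero class.

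Let $\mathcal U=(E\times U)/G$, with disc bundle $\mathbf D=(E\times\mathcal D)/G$. For $0\le t\le1$, the formula $(\sigma-t\Psi,t\Theta)$ defines a section of the pull-back of $\mathcal U\oplus\mathcal W$ to $\mathbf D$ with no zero on $\partial\mathbf D$. All these sections pull the Thom class back to the same element of $H^*(\mathbf D,\partial\mathbf D)$. For $t=0$, this element is the product of the Thom class of $\mathcal U$ and $\mathrm w$, which is nonzero by the Thom isomorphism. A section without zeros would give the zero class. Hence the section with $t=1$ has a zero. □

## 3 Existence results

This section supplies the positive result against which the examples are measured.

**Lemma 3.1** *Under Assumption 2.1, there is a $\rho/(1-\theta)$-Lipschitz mapping $R:\mathcal H\to\mathcal H$ such that $(x,w)$ solves (2.1) if and only if*

$$x=R(w-f),\qquad w\in T(R(w-f)).$$

*Proof* Since $I-h$ is a contraction, $h$ is onto. As in [1, Lemma 3.1], problem (2.1) therefore says that $w\in T(x)$ and

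$$x=x-g(x)+P_{K(x)}\bigl(h(x)-\rho(Ax+v)\bigr),\qquad v=w-f.$$

The right-hand side is $\theta$-Lipschitz in $x$ and $\rho$-Lipschitz in $v$. Let $R(v)$ be its unique fixed point. □

**Theorem 3.1** *Let Assumption 2.1 hold, and put*

$$\lambda=\frac{1+q}2,\qquad \tau=\frac{1-q}{2(1+q)},\qquad \Lambda=\sqrt{1+\frac{4q^2}{\tau^2}},\qquad \alpha=\frac{\log(1/\lambda)}{\log(\Lambda/\lambda)}.$$

*Then (2.1) has a branch on $\mathcal H$ that is $\alpha$-Hölder on bounded sets. Moreover,*

$$\alpha\ge\max\left\{1-36q^2,\ \frac{1-q}{2\log(17/(1-q))}\right\}. \tag{3.1}$$

*Proof* We alternate Nadler's iteration with the classical use of Kirszbraun's theorem for Lipschitz approximation [11, Chapter 2]. Define $L_k\ge0$ by $1+L_k^2=\Lambda^{2k}$, and start with $w_0\equiv0$. Given an $L_k$-Lipschitz mapping $w_k:\mathcal H\to\mathcal H$, put

$$C_k(f)=T(R(w_k(f)-f)),\qquad \psi(f)=P_{C_k(f)}w_k(f),\qquad d_k(f)=\|\psi(f)-w_k(f)\|.$$

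The mapping $C_k$ is $q(1+L_k)$-Lipschitz. Lemma 2.1 and the inequality $2ab\le\tau^2a^2+b^2/\tau^2$ give

$$\|\psi(f)-\psi(f')\|^2\le L_{k+1}^2\|f-f'\|^2+\tau^2d_k(f)^2+\tau^2d_k(f')^2,$$

because $L_k^2+2q^2(1+L_k)^2/\tau^2\le L_{k+1}^2$.

Let $(b_f)_{f\in\mathcal H}$ be an orthonormal family in an auxiliary Hilbert space. The last estimate says that $(L_{k+1}f,\tau d_k(f)b_f)\mapsto\psi(f)$ is nonexpansive. Extend this mapping by Lemma 2.2, and let $w_{k+1}(f)$ be its value at $(L_{k+1}f,0)$. Then $w_{k+1}$ is $L_{k+1}$-Lipschitz and $\|w_{k+1}-\psi\|\le\tau d_k$ pointwise. Consequently,

$$\|w_{k+1}-w_k\|\le(1+\tau)d_k,\qquad d_{k+1}\le\bigl(\tau+q(1+\tau)\bigr)d_k=\lambda d_k.$$

Thus $w_k$ converges pointwise to a mapping $w$ with $w(f)\in T(R(w(f)-f))$.

On a bounded set of loads, $d_0$ is bounded. Hence there is a constant $C$ such that, on this set,

$$\|w(f)-w(f')\|\le\Lambda^k\|f-f'\|+C\lambda^k\qquad(k\ge0).$$

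For $0<t=\|f-f'\|\le1$, choose the largest $k$ with $t\le(\lambda/\Lambda)^k$. The right-hand side is then at most $(1+C)t^\alpha/\lambda$. Lemma 3.1 gives the required branch.

If $q\le1/6$, then

$$1-\alpha\le\frac{\log\Lambda}{\log(1/\lambda)}\le\frac{8q^2(7/5)^2}{\log(12/7)}\le36q^2.$$

For larger $q$, the bound $1-\alpha\le36q^2$ is trivial. The second bound in (3.1) follows from $\log(1/\lambda)\ge(1-q)/2$ and $\Lambda/\lambda\le17/(1-q)$. □

## 4 A forcing lemma

From now on we work with (2.2). We first reduce the construction to finite dimensions.

**Definition 4.1** A pair $(\zeta,\alpha)\in(0,1)\times(0,1]$ is *obstructed* if there is $R_0>0$ with the following property. For every $\Gamma>0$, there are a Euclidean space $X$ and a $\zeta$-Lipschitz mapping $T:X\to CC(X)$, with values in the ball of radius $R_0$, such that no branch of (2.2) on that ball satisfies

$$\|x(f)-x(f')\|\le\Gamma\|f-f'\|^\alpha\quad\text{for all } f,f'. \tag{4.1}$$

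**Lemma 4.1** *If $(\zeta,\alpha)$ is obstructed, then there is a $\zeta$-Lipschitz mapping $T:\ell_2\to CC(\ell_2)$ with compact values such that (2.2) has no $\alpha$-Hölder branch on any nonempty open set.*

*Proof* Take $X_j,T_j$ corresponding to $\Gamma=j2^j$. On the Hilbert sum $\bigoplus_jX_j\cong\ell_2$, put

$$T(x)=\prod_j2^{-j}T_j(2^jx_j).$$

This mapping is $\zeta$-Lipschitz and has compact convex values, and (2.2) decouples into its components.

Suppose that a branch is $\alpha$-Hölder with constant $C$ near a load $f^0$. For large $j\ge C$, its domain contains all $f$ with $\|f_j\|\le2^{-j}R_0$ and $f_i=f_i^0$ for $i\ne j$. Rescaling the $j$th component gives a branch for $T_j$ on the ball of radius $R_0$, with constant at most $C2^j\le j2^j$. This is a contradiction. □

We use Walsh expansions on $G$; see [16]. Comparing the edges and diagonals of a cube to obstruct uniform continuity is an idea of Enflo [17].

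For a mapping $\varphi$ from $G$ into a Euclidean space, put $\widehat\varphi(S)=\mathbb E_p\chi_S(p)\varphi(p)$ and $\|\varphi\|_2^2=\mathbb E_p\|\varphi(p)\|^2$, where $p$ is uniform on $G$. Let $s_t\in G$ be independent of $p$ and have independent coordinates of mean $e^{-t}$. Then

$$D_\varphi(t):=\mathbb E\|\varphi(ps_t)-\varphi(p)\|^2=2\sum_S\bigl(1-e^{-t|S|}\bigr)\|\widehat\varphi(S)\|^2. \tag{4.2}$$

In particular, $D_\varphi(t)/t$ is nonincreasing.

Fix $N=4^n$ and a Euclidean space $Y$, and put $Z=\mathbb R^{(N+1)n}\oplus Y$.

**Definition 4.2** A *cube* is a mapping $z:G\to Z$ of the form

$$z(p)=\bigl(pe/\sqrt n,\ \sigma(p)\bigr),\qquad e\in E,\quad \sigma:G\to Y.$$

It is *orthogonal* if the vectors $\widehat z(S)$ are mutually orthogonal. The set of orthogonal cubes is denoted by $\mathcal O$.

The group acts on cubes by $(sz)(p)=z(sp)$. This replaces $e$ by $se$ and multiplies $\widehat z(S)$ by $\chi_S(s)$, so $\mathcal O$ is invariant. For $z\in\mathcal O$ we have

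$$\|z(p)-z(s)\|^2=\Delta(ps),\qquad \Delta(p):=2\sum_S(1-\chi_S(p))\|\widehat z(S)\|^2. \tag{4.3}$$

Since characters take the values $\pm1$, the *squared* distance satisfies the triangle inequality:

$$\Delta(ps)\le\Delta(p)+\Delta(s). \tag{4.4}$$

Write $|p|$ for the number of negative coordinates of $p$.

**Lemma 4.2** *Let $0<L<\zeta<1$ and $M,\varepsilon>0$. Let $\Phi:\mathcal O\times Y\to\mathbb R$ be continuous, and convex in its second variable. Suppose that for each $z\in\mathcal O$ there is an $L$-Lipschitz mapping $F_z:Z\to CC(Y)$, with values in the ball of radius $M$, such that*

$$\Phi(pz,y)\le0\qquad\bigl(p\in G,\ y\in F_z(z(p))\bigr). \tag{4.5}$$

*Put $R_1=2M/\sqrt{\zeta^2-L^2}$ and $R_0=R_1+M+1$. Then there are a Euclidean space $X$ and a $\zeta$-Lipschitz mapping $T:X\to CC(X)$, with values in the ball of radius $R_0$, that have the following property. If a branch on that ball satisfies (4.1), where $0<\alpha\le1$, then some $z\in\mathcal O$ satisfies, for all $p\in G$ and $t>0$,*

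$$\|\sigma(p)\|\le M,\qquad \Phi(pz,\sigma(p))\le\varepsilon, \tag{4.6}$$

$$\Delta(p)\le\Gamma^2(4|p|/n)^\alpha,\qquad D_z(t)\le\Gamma^2(2t)^\alpha. \tag{4.7}$$

*Proof* Let $\mathcal P$ be the compact set of cubes with $\|\sigma\|_2\le2M$, equipped with the uniform metric. Put $\mathcal O_0=\mathcal O\cap\mathcal P$. This set is compact, and it contains the cubes with $\sigma=0$.

The function $\Phi$ is uniformly continuous on compact sets, and all $F_z$ are $L$-Lipschitz. By (4.5), there is therefore $\eta>0$ such that

$$z,z'\in\mathcal O_0,\quad \|z-z'\|_\infty<\eta,\quad y\in F_{z'}(z(p))\quad\Longrightarrow\quad\Phi(pz,y)\le\varepsilon. \tag{4.8}$$

Choose an $\eta/2$-net $z_1,\dots,z_l$ of $\mathcal O_0$. For $z\in\mathcal P$, put

$$\varphi_i(z)=\Bigl(\eta-\min_{s\in G}\|sz-z_i\|_\infty\Bigr)_+,\qquad \iota(z)=\frac{\varphi(z)}{\max\{\|\varphi(z)\|,\eta/2\}}\in\mathbb R^l.$$

The mapping $\iota$ is continuous and $G$-invariant. It satisfies $\|\iota\|\le1$, with equality on $\mathcal O_0$.

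Let $X=\mathbb R^l\oplus Z$. For $\xi\in\mathbb R^l$, let $\bar\xi$ be the projection of $\xi/R_1$ onto the unit ball. For $v\in Z$, define

$$F(\xi,v)=\sum_{i=1}^l\bar\xi_i^{\,2}F_{z_i}(v),\qquad T(\xi,v)=\{0\}\times\{0\}\times(-F(\xi,v)),$$

where the sum is a Minkowski sum. The values are compact and convex, and they lie in the ball of radius $M$. Since $\sum_i|a_i^2-b_i^2|\le2\|a-b\|$ on the unit ball,

$$\widehat H\bigl(F(\xi,v),F(\xi',v')\bigr)\le\frac{2M}{R_1}\|\xi-\xi'\|+L\|v-v'\|.$$

By the Cauchy–Schwarz inequality, $T$ is $\zeta$-Lipschitz.

Now let $x(\cdot)$ be a branch satisfying (4.1). To each $z\in\mathcal P$ assign the load $f(z)=(R_1\iota(z),e/\sqrt n,0)$. The form of $T$ gives

$$x(f(z))=\bigl(R_1\iota(z),e/\sqrt n,y(z)\bigr),\qquad y(z)\in F\bigl(x(f(z))\bigr),$$

where $y$ is continuous and $\|y\|\le M$.

We apply Lemma 2.4 with $U=Y^G$ and $\mathcal D=\{\|\sigma\|_2\le2M\}$, so that $E\times\mathcal D=\mathcal P$. The mapping $\Psi(z)=(y(pz))_{p\in G}$ is equivariant and takes values in $\operatorname{int}\mathcal D$. For the functions $\Theta_i$, take $\langle\widehat z(S),\widehat z(S')\rangle$ with $S\ne S'$. They transform by the nontrivial characters $\chi_{S\triangle S'}$. There are fewer than $4^n=N$ of them, whatever the dimension of $Y$.

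We obtain $z\in\mathcal O_0$ with $y(pz)=\sigma(p)$ for all $p$. Thus

$$x(f(pz))=(R_1\iota(z),z(p)),\qquad \sigma(p)\in\sum_i\iota_i(z)^2F_{z_i}(z(p)).$$

If $\iota_i(z)\ne0$, then $\|sz-z_i\|_\infty<\eta$ for some $s$. Applying (4.8) to the cubes $sz,z_i$ at the vertex $ps$ shows that $\Phi(pz,\cdot)\le\varepsilon$ on $F_{z_i}(z(p))$. Since $\sum_i\iota_i(z)^2=1$, convexity gives (4.6).

Finally, $\|f(pz)-f(z)\|^2=4|p|/n$, which gives the first inequality in (4.7). The second follows by Jensen's inequality, because $D_z(t)=\mathbb E\Delta(s_t)$ and $\mathbb E(4|s_t|/n)\le2t$. □

In both applications we use the Euclidean space and the vectors

$$V=\bigoplus_{S\subset\{1,\dots,n\}}(\mathbb R^{N+1})^{\otimes S},\qquad e_S=\bigotimes_{i\in S}e_i,$$

where the summand for $S=\emptyset$ is $\mathbb R$ and $e_\emptyset=1$. For each $e\in E$, the vectors $e_S$ are orthonormal, and $(pe)_S=\chi_S(p)e_S$.

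## 5 Counterexamples and optimality

The first example matches the order of the loss in Theorem 3.1.

**Theorem 5.1** *Let $0<\zeta<1$ and $\alpha=1-10^{-7}\zeta^2$. There is a $\zeta$-Lipschitz mapping $T:\ell_2\to CC(\ell_2)$ with compact values such that (2.2) has no $\alpha$-Hölder branch on any nonempty open set.*

*Proof* By Lemma 4.1, it suffices to show that $(\zeta,\alpha)$ is obstructed. Put $a=\zeta/200$, $\gamma=a^2/64$ and $r_k=2^{-k}$. Since

$$\alpha\log(1+\gamma)>\gamma/2>(1-\alpha)\log4,$$

we have $(4+4\gamma)^\alpha>4$. Given $\Gamma$, choose first $m$ and then $n$ so that

$$\bigl((4+4\gamma)^\alpha/4\bigr)^m>2\Gamma^2,\qquad 4\Gamma^4n^{1-2\alpha}\le r_m^4/2. \tag{5.1}$$

Let $Y=V^m$.

*Step 1: the function $\Phi$.* Let $z\in\mathcal O$ and $1\le k\le m$. By (4.3), the function $\exp(-\Delta/r_k^2)$ is a product of factors $e^{-c}(\cosh c+\chi_S\sinh c)$ with $c\ge0$. Hence its Walsh coefficients $c_{k,S}$ are nonnegative. They depend continuously on $z$ and are unchanged when $z$ is replaced by $pz$. The vectors $u_k(z)=\sum_S\sqrt{c_{k,S}}\,e_S$ therefore satisfy

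$$\langle u_k(pz),u_k(sz)\rangle=\exp\bigl(-\Delta(ps)/r_k^2\bigr). \tag{5.2}$$

Define

$$\Phi(z,y)=\max_{1\le k\le m}\bigl(\|y_k-ar_ku_k(z)\|-ar_k/4\bigr).$$

*Step 2: the mappings $F_z$.* With $\lambda$ ranging over the probability vectors on $G$, put

$$C_k(p)=\Bigl\{r_k\sum_s\lambda_su_k(sz):\ \sum_s\lambda_s\Delta(ps)\le r_k^2/32\Bigr\}.$$

By (5.2), each $y\in C_k(p)$ satisfies

$$\|y-r_ku_k(pz)\|\le\sum_s\lambda_s\sqrt{2\Delta(ps)}\le r_k/4. \tag{5.3}$$

Let $p'\in G$ and $b^2=32\Delta(pp')$. If $\lambda$ is admissible for $p$, then (4.4) gives $\sum_s\lambda_s\Delta(p's)\le(r_k^2+b^2)/32$. Mixing $\lambda$ with the point mass at $p'$, with weight $b^2/(r_k^2+b^2)$ on the latter, makes it admissible for $p'$. Consequently,

$$\widehat H(C_k(p),C_k(p'))\le2\min\{r_k,b^2/r_k\}.$$

For $C(p)=\prod_kC_k(p)$, summing two geometric series yields

$$\widehat H(C(p),C(p'))^2\le\tfrac{32}3b^2\le400\|z(p)-z(p')\|^2.$$

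This constant does not depend on the number $m$ of scales. Lemma 2.3 extends $z(p)\mapsto aC(p)$ to a mapping $F_z$ with $L=180a=0.9\zeta$ and with values in the ball of radius $M=1$. Condition (4.5) follows from (5.3).

Take $T$ from Lemma 4.2 with $\varepsilon=ar_m/8$. The radius $R_0$ depends only on $\zeta$. Suppose that a branch satisfies (4.1), and let $z$ satisfy (4.6) and (4.7).

*Step 3: each scale contributes.* By (4.6), $\|\sigma_k(p)-ar_ku_k(pz)\|\le3ar_k/8$. If $\Delta(s)\ge r_k^2$, then (5.2) gives $\|u_k(psz)-u_k(pz)\|>1$. Hence

$$\Delta(s)\ge r_k^2\quad\Longrightarrow\quad\|\sigma_k(ps)-\sigma_k(p)\|\ge ar_k/4\quad\text{for all }p. \tag{5.4}$$

The function

$$D_z(t)=2(1-e^{-t})+\sum_{k=1}^mD_{\sigma_k}(t) \tag{5.5}$$

is continuous and strictly increasing, with $D_z(0)=0$. Define $1>t_1>\dots>t_m>0$ by $D_z(t_k)=2r_k^2$.

By (4.4) and (4.7), changing one coordinate changes $\Delta$ by at most $\Gamma^2(4/n)^\alpha$. A function of independent variables with differences bounded by $c_i$ has variance at most $\frac14\sum c_i^2$ [18, Corollary 3.2]. Thus (5.1) gives $\operatorname{Var}\Delta(s_t)\le r_m^4/2$. By Chebyshev's inequality, $\Delta(s_{t_k})\ge r_k^2$ with probability at least $1/2$. Now (5.4) yields

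$$D_{\sigma_k}(t_k)\ge a^2r_k^2/32=\gamma D_z(t_k). \tag{5.6}$$

*Step 4: the contributions compound.* Put $Q_k=D_z(t_k)/t_k$. We use (5.5), (5.6), the monotonicity of $D_{\sigma_j}(t)/t$, and the inequality $2(1-e^{-t})\ge t$ on $[0,1]$. They give

$$Q_k\ge1+\gamma\sum_{j\le k}Q_j.$$

By induction, the right-hand side is at least $(1+\gamma)^k$. Hence $t_m\le2(4+4\gamma)^{-m}$, and (4.7) gives

$$2\cdot4^{-m}=D_z(t_m)\le4\Gamma^2(4+4\gamma)^{-\alpha m}.$$

This contradicts (5.1). □

For $\zeta$ near $1$, the constant factor lost in Step 2 is too costly. We need a mapping that transfers a fraction $\delta$ of the squared norm from a vector to its tensor square, while its Lipschitz constant exceeds $1$ by much less than $\delta$.

**Lemma 5.1** *Let $0<\gamma<1$ and $\delta=10^{-6}\gamma^7$. For every Euclidean space $V$, there is a $(1+\gamma\delta)$-Lipschitz mapping*

$$F:V\to CC\bigl(V\oplus(V\otimes V)\bigr),$$

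*with values in the ball of radius $2$, such that $\|v\|=1$ and $(y',y'')\in F(v)$ imply*

$$\langle y',v\rangle=\sqrt{1-\delta},\qquad \langle y'',v\otimes v\rangle\ge\sqrt\delta\,(1-\gamma). \tag{5.7}$$

*Proof* Identify $V\otimes V$ with the operators on $V$, with the Hilbert–Schmidt norm. On skew-symmetric operators, let $\langle\cdot,\cdot\rangle_*$ be half the Hilbert–Schmidt product. The associated norm $|\cdot|_*$ dominates the operator norm. Put $(a\wedge b)x=\langle a,x\rangle b-\langle b,x\rangle a$, so that $\langle\Omega,a\wedge b\rangle_*=\langle\Omega a,b\rangle$.

Let $\kappa=300\delta/\gamma^3$. For $r=\|v\|\le1$, $\nu=v/r$ and skew-symmetric $\Omega$ with $|\Omega|_*\le1$, define

$$B(v,\Omega)=-\Omega^2+(r-\gamma)_+\bigl(1-\|\Omega\nu\|^2\bigr)\,\nu\otimes\nu,$$

$$y(v,\Omega)=\bigl(\sqrt{1-\delta}\,(v-\kappa\Omega v),\ \sqrt\delta\,B(v,\Omega)\bigr).$$

The second term of $B$ is zero at $v=0$. Let $F(v)$ be the convex hull of all $y(v,\Omega)$, and extend $F$ to $V$ by composing with the projection onto the unit ball. We have $\|y\|^2\le1+\kappa^2+\delta(1+\sqrt2)^2\le4$. The relations (5.7) follow from $\langle\Omega v,v\rangle=0$ and $\langle-\Omega^2v,v\rangle=\|\Omega v\|^2$.

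To prove the Lipschitz bound, let $v(t)$ traverse a segment of the unit ball at unit speed. It suffices to continue any initial $\Omega$ so that $y(v,\Omega)$ has speed at most $1+\gamma\delta$. The operator $\omega=v\wedge\dot v$ is constant along the segment, and $|\omega|_*\le1$. Let

$$\dot\Omega=\omega-|\omega|_*\Omega.$$

Then $\Omega$ moves along the segment towards $\omega/|\omega|_*$, or is constant if $\omega=0$. So $|\Omega|_*\le1$ persists. With $u=|\dot\Omega|_*\le2$, expanding the square gives $u^2\le2\langle\omega,\dot\Omega\rangle_*=2\langle\dot\Omega v,\dot v\rangle$. Therefore

$$\Bigl\|\frac d{dt}(v-\kappa\Omega v)\Bigr\|^2\le1-\kappa u^2+9\kappa^2. \tag{5.8}$$

Next we show that, except at finitely many times,

$$\|\dot B\|\le1+12u/\gamma. \tag{5.9}$$

The term $-\Omega^2$ has speed at most $2\sqrt2\,u\le3u$, which settles the case $r<\gamma$. For $r>\gamma$, write $\dot v=\dot r\nu+b\tau$, with $b\ge0$ and $\tau$ a unit vector orthogonal to $\nu$. If $b=0$, then $\dot\nu=0$ and $\dot\Omega=0$, and (5.9) is clear.

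If $b>0$, put $\eta=|\nu\wedge\tau-\Omega|_*$. Then $u=rb\eta$ and $\dot\nu=b\tau/r$. The operator $\nu\wedge\tau$ maps $\nu$ to $\tau$ and $\tau$ to $-\nu$. Comparing $\Omega$ with it shows that $\psi=1-\|\Omega\nu\|^2\in[0,1]$ satisfies

$$\psi\le2\eta,\qquad |\langle\Omega\nu,\Omega\tau\rangle|\le2\eta,\qquad |\dot\psi|\le2u+4b\eta/r.$$

Since $\nu\otimes\nu$ has speed $\sqrt2\,b/r$, the second term of $B$ has speed at most

$$1+2u+(4+2\sqrt2)b\eta\le1+2u+7u/\gamma.$$

This proves (5.9), and hence $\|\dot B\|^2\le1+\gamma+288u^2/\gamma^3$.

Finally, $(1-\delta)\kappa\ge288\delta/\gamma^3$ and $9\kappa^2\le\gamma\delta$. Combining the last estimate with (5.8), we obtain $\|\dot y\|^2\le1+2\gamma\delta$. □

**Theorem 5.2** *Let $0<\zeta<1$ be such that $\alpha=150(1-\zeta)^{1/8}\le1$. There is a $\zeta$-Lipschitz mapping $T:\ell_2\to CC(\ell_2)$ with compact values such that (2.2) has no $\alpha$-Hölder branch on any nonempty open set.*

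*Proof* Again we show that $(\zeta,\alpha)$ is obstructed. Put

$$\gamma=\bigl(10^6(1-\zeta)\bigr)^{1/8},\qquad \delta=10^{-6}\gamma^7,\qquad \beta=1-3\gamma\delta,\qquad \mu_j=(1-10\gamma)^{j/2}.$$

Then $\zeta=1-\gamma\delta$ and $25\gamma\le\alpha\le1$, so $1-10\gamma\ge2^{-20\gamma}>2^{-\alpha}$. Given $\Gamma$, choose $m$ such that

$$\mu_m^2>2\Gamma^22^{-\alpha m}. \tag{5.10}$$

Let $n\ge2^m$ be large, and let $Y=\bigoplus_{j=0}^m\bigl(V\oplus(V\otimes V)\bigr)$, with components $y_j',y_j''$.

*Step 1: the function $\Phi$.* For $z\in\mathcal O$, put $a_S=\|\widehat z(S)\|$ and $W_j=\sum_{|S|=2^j}a_S^2$. Let $v_j(z)$ be the projection of $\sum_{|S|=2^j}a_Se_S$ onto the ball of radius $\mu_j$. It is continuous in $z$, and its norm $l_j=\min\{\sqrt{W_j},\mu_j\}$ is $G$-invariant. Let $\Phi(z,y)$ be the maximum, over $0\le j\le m$, of the quantities

$$\beta\sqrt{1-\delta}\,l_j^2-\langle y_j',v_j(z)\rangle,\qquad \beta\sqrt\delta\,(1-\gamma)l_j^3-\langle y_j'',v_j(z)\otimes v_j(z)\rangle.$$

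*Step 2: the mappings $F_z$.* If $l_j>0$, let $J_j:Z\to V$ be the linear mapping that sends $\widehat z(S)$ to $l_jW_j^{-1/2}a_Se_S$ for $|S|=2^j$ and vanishes on the orthogonal complement of these vectors. Otherwise let $J_j=0$. Since the cube is orthogonal,

$$\sum_j\|J_jx\|^2\le\|x\|^2,\qquad J_jz(p)=v_j(pz).$$

With $F$ from Lemma 5.1, put

$$F_z(x)=\prod_{j=0}^m\beta l_jF(J_jx/l_j),$$

where a factor with $l_j=0$ is $\{0\}$. This mapping is Lipschitz with constant $L=\beta(1+\gamma\delta)<\zeta$. Its values lie in the ball of radius $M=\gamma^{-1/2}$, because $4\sum_j\mu_j^2\le1/\gamma$. Condition (4.5) follows from (5.7).

Take $T$ from Lemma 4.2 with $\varepsilon=1/n$. The radius $R_0$ depends only on $\zeta$. Suppose that a branch satisfies (4.1), and let $z$ satisfy (4.6) and (4.7). Below, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, at a rate depending only on $\zeta,\Gamma,m$.

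*Step 3: the weights decay slowly.* We claim that, for large $n$,

$$W_j\ge\mu_j^2\qquad(0\le j\le m). \tag{5.11}$$

The component $pe/\sqrt n$ of $z$ gives $W_0\ge1$. Suppose that (5.11) holds for $j-1$ and fails for $j$. Then $l_{j-1}=\mu_{j-1}$ and $l_j^2=W_j$. Let $\Pi$ denote the orthogonal projection onto Walsh degree $2^j$. Then

$$W_j=\|\Pi z\|_2^2\ge\|\Pi\sigma_j'\|_2^2+\|\Pi\sigma_{j-1}''\|_2^2. \tag{5.12}$$

The function $p\mapsto v_j(pz)$ is fixed by $\Pi$. With $c=\beta\sqrt{1-\delta}$, inequality (4.6) gives

$$\|\Pi\sigma_j'\|_2^2\ge2c\,\mathbb E_p\langle\sigma_j'(p),v_j(pz)\rangle-c^2l_j^2\ge c^2W_j-2\varepsilon. \tag{5.13}$$

For the other term in (5.12), consider the unit vectors

$$U(p)=\frac{v_{j-1}(pz)\otimes v_{j-1}(pz)}{\mu_{j-1}^2}=\frac1{W_{j-1}}\sum_{|S|=|S'|=2^{j-1}}a_Sa_{S'}\chi_{S\triangle S'}(p)\,e_S\otimes e_{S'}.$$

Disjoint pairs $S,S'$ contribute in degree $2^j$. Applying (4.3) and (4.7) to a single sign change gives $\sum_{S'\ni i}a_{S'}^2\le\Gamma^2n^{-\alpha}$ for each $i$. Summing over the intersecting pairs, we find

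$$\|U-\Pi U\|_2^2\le\frac{2^{j-1}\Gamma^2n^{-\alpha}}{W_{j-1}}=o(1).$$

Thus, by (4.6),

$$\|\Pi\sigma_{j-1}''\|_2\ge\mathbb E_p\langle\sigma_{j-1}''(p),U(p)\rangle-M\|U-\Pi U\|_2\ge\beta\sqrt\delta\,(1-\gamma)\mu_{j-1}-o(1). \tag{5.14}$$

We have $1-c^2\le(1+6\gamma)\delta$ and $\beta\ge1-\gamma$. Hence (5.12)–(5.14) yield

$$W_j\ge\frac{(1-\gamma)^4}{1+6\gamma}\,\mu_{j-1}^2-o(1).$$

The fraction is at least $(1-4\gamma)(1-6\gamma)>1-10\gamma$. For large $n$, this contradicts $W_j<\mu_j^2$ and proves (5.11).

*Step 4: conclusion.* By (4.2), (4.7) and (5.11),

$$\mu_m^2\le W_m\le D_z(2^{-m})\le2\Gamma^22^{-\alpha m}.$$

This contradicts (5.10). □

Since $q=\zeta$ for (2.2), Theorems 3.1, 5.1 and 5.2 combine as follows.

**Corollary 5.1** *For every $q\in(0,1)$,*

$$10^{-7}q^2\le1-\alpha^*(q)\le36q^2$$

*and*

$$\frac{1-q}{2\log(17/(1-q))}\le\alpha^*(q)\le150(1-q)^{1/8}.$$

**Remark 1** The examples limit every deterministic solution method. If a method converges to a solution for all loads in an open set, then its limit is a branch, and it cannot have the excluded Hölder exponent. This applies to Algorithms 1 and 2 of [1], with any rule for choosing starting points, step sizes and elements of $T$.

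**Remark 2** The examples use infinitely many independent directions of the load. Their finite-dimensional blocks exclude Hölder constants that are independent of the dimension. We make no claim of optimality in a fixed finite dimension, or for loads confined to a fixed finite-dimensional subspace.

## 6 Conclusion

For convex-valued $T$, the existence theorem of Thakur and Postolache can be strengthened to give solutions that are Hölder continuous on bounded sets of loads. In general Hilbert spaces it cannot be strengthened to give Lipschitz dependence, however weak the set-valued term is, and the unavoidable loss in the exponent has exact order $q^2$. Nor does any positive exponent hold throughout the range $q<1$. Our two bounds near $q=1$ do not match, so the exact rate at which $\alpha^*(q)$ tends to zero remains open.

## References

1. Thakur, BS, Postolache, M: Existence and approximation of solutions for generalized extended nonlinear variational inequalities. J. Inequal. Appl. **2013**, 590 (2013)
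2. Nadler, SB: Multi-valued contraction mappings. Pac. J. Math. **30**, 475-488 (1969)
3. Lim, TC: On fixed point stability for set-valued contractive mappings with applications to generalized differential equations. J. Math. Anal. Appl. **110**, 436-441 (1985)
4. Ricceri, B: Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. Atti Accad. Naz. Lincei, Rend. Cl. Sci. Fis. Mat. Nat. **81**, 283-286 (1987)
5. Rybiński, LE: An application of the continuous selection theorem to the study of the fixed points of multivalued mappings. J. Math. Anal. Appl. **153**, 391-396 (1990)
6. Lindenstrauss, J: On nonlinear projections in Banach spaces. Mich. Math. J. **11**, 263-287 (1964)
7. Przesławski, K, Yost, D: Lipschitz retracts, selectors, and extensions. Mich. Math. J. **42**, 555-571 (1995)
8. Balashov, MV, Repovš, D: On the splitting problem for selections. arXiv:0807.3104 (2008)
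9. Messerschmidt, M: A pointwise Lipschitz selection theorem. arXiv:1611.08435 (2016)
10. Moreau, JJ: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347-374 (1977)
11. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
12. Sharp Lipschitz retraction constants for hyperspaces of convex sets. arXiv:2612.09350 (2026)
13. Fadell, E, Husseini, S: An ideal-valued cohomological index theory with applications to Borsuk-Ulam and Bourgin-Yang theorems. Ergod. Theory Dyn. Syst. **8**, 73-85 (1988)
14. Dold, A: Parametrized Borsuk-Ulam theorems. Comment. Math. Helv. **63**, 275-285 (1988)
15. Milnor, JW, Stasheff, JD: Characteristic Classes. Princeton University Press, Princeton (1974)
16. O'Donnell, R: Analysis of Boolean Functions. Cambridge University Press, New York (2014)
17. Enflo, P: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. **8**, 103-105 (1969)
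18. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
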